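\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathcal R}
\newcommand{\C}{\mathcal C}
\newcommand{\Fin}{\mathcal O}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\w}{\mathbf w}
\newcommand{\wkto}{\xrightarrow{wk}}
\newcommand{\thto}{\xrightarrow{\;\theta\;}}

\title[Power iteration over the Levi-Civita field]{A short proof of the power iteration theorem over the Levi-Civita field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Ebker, Muranova and Schmidt on power iteration over the Levi-Civita field $\C$. The theorem concerns matrices with at most finite eigenvalues, one of which has a strictly dominant constant term. For suitable start vectors and normalizations, it gives weak convergence of the iterates to an eigenvector and of the Rayleigh quotients to the eigenvalue. Our proof replaces the analysis of supports of sequences by one submultiplicative inequality for weighted sums of coefficients. It also gives a geometric rate of convergence. For matrices with at most finite entries it shows that diagonalizability is not needed. The case of Puiseux series follows.

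\smallskip
MSC2020: 65F15, 13F25, 12J15.
\smallskip

Keywords: power iteration, Levi-Civita field, weak convergence, submultiplicative seminorm, Puiseux series.
\end{abstract}

\maketitle

\section{Introduction}

A matrix that depends on a small parameter can often be regarded as a single matrix with power series entries. Its eigenvalues are then series with fractional exponents, and one wants to compute their coefficients. Through companion matrices, this includes solving polynomial equations over fields of series. A natural setting is the Levi-Civita field $\C$, which is algebraically closed and contains the Puiseux series.

Kitamoto \cite{Kit} approached the problem for polynomial entries through the characteristic polynomial. Ebker, Muranova and Schmidt \cite{EMS} showed that the classical power iteration \cite{GVL} converges weakly over $\C$ for diagonalizable matrices and suitable start vectors, provided that one eigenvalue dominates the others already in its constant term. Theirs is the only proof of this theorem that we know. It uses regular sequences, a criterion for weak convergence, and a theorem of Shamseddine and Berz \cite{SB} on power series. Most of its length goes into two continuity theorems, one for inverses and one for square roots \cite[Theorems 3.4 and 3.6]{EMS}. Both need an analysis of supports. The first also needs an induction over coefficients, and the second Fa\`a di Bruno's formula.

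First-order analogues are known over dual numbers and dual quaternions, where the infinitesimal has square zero; see Cui and Qi \cite{CQ}, Chen and Zhang \cite{CZ}, and Yang, Qi and Cui \cite{YQC}. The convergence of derivatives of iterates is also studied in automatic differentiation \cite{GBCW}.

In this note we measure a series $a=\sum_{q\ge0}a[q]d^q$ by the real numbers
\[
p_{r,t}(a)=\sum_{q\le r}|a[q]|\,t^q,\qquad r\ge0,\quad 0<t\le1.
\]
Unlike the seminorms that define weak convergence, these are submultiplicative. Moreover, $p_{r,t}(a)$ is close to $|a[0]|$ for small $t$. Hence $|a[0]|<1$ forces the powers of $a$ to decay geometrically, and the normalization of the iterates is controlled by comparing a binomial series with a geometric one. This is all the analysis that the theorem needs. Regular sequences play no role, and we use no result of \cite{EMS} or \cite{SB}.

Weighted sums of this kind, and the device of taking the weight small, are classical in the theory of convergent power series; see Grauert and Remmert \cite[Chapter I]{GR}. Our contribution is to apply them, in truncated form, to this problem. The expansion of the iterates in eigenvectors is the usual one, as in \cite{GVL,EMS}.

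Section 2 fixes the notation, and Section 3 contains the estimates. In Section 4 we prove the main convergence results of \cite{EMS}, with a rate (Theorem \ref{thm:main}). In Section 5 we prove the version whose hypothesis involves only the leading coefficients of the matrix, now without diagonalizability (Theorem \ref{thm:general}), and its consequence for Puiseux series. Section 6 illustrates the hypotheses by examples.

\section{Preliminaries}

We follow the notation of \cite{EMS}.

\begin{definition}
The \emph{Levi-Civita field} $\C$ consists of the formal sums $a=\sum_{q\in\mathbb Q}a[q]d^q$ with complex coefficients such that, for each real $r$, only finitely many $q\le r$ have $a[q]\ne0$. They are added and multiplied as series. The sums with real coefficients form the subfield $\R$.
\end{definition}

Let $\lambda(a)$ be the least $q$ with $a[q]\neq0$, and let $\lambda(0)=\infty$. Then $\lambda(ab)=\lambda(a)+\lambda(b)$. A nonzero $a\in\R$ is positive, written $a\succ0$, if $a[\lambda(a)]>0$. We take the following basic fact as known.

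\begin{theorem}[see \cite{Berz}]\label{thm:field}
The ordered field $\R$ is real closed, and $\C$ is algebraically closed.
\end{theorem}

In particular, each $a\succeq0$ has a unique square root $\sqrt a\succeq0$. Conjugation acts on the coefficients, and $|a|=\sqrt{\overline aa}$ for $a\in\C$.

The elements of the ring
\[
\Fin=\{a\in\C\mid\lambda(a)\ge0\}
\]
are called \emph{at most finite}. The constant term $a\mapsto a[0]$ is a ring homomorphism $\Fin\to\mathbb C$, which we apply to vectors and matrices entry by entry. If $a\in\Fin$ and $a[0]\ne0$, then $\lambda(a)=0$, so $a^{-1}\in\Fin$. If moreover $a\in\R$ and $a[0]>0$, then $a\succ0$ and likewise $a^{-1/2}\in\Fin$.

\begin{definition}
For real $r$ put $\|a\|_r=\max_{q\le r}|a[q]|$. A sequence $(a_k)$ \emph{converges weakly} to $a$, written $a_k\wkto a$, if for each real $\varepsilon>0$ we have $\|a_k-a\|_{1/\varepsilon}<\varepsilon$ for all large $k$.
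\end{definition}

Convergence of vectors and matrices is always meant entry by entry.

\section{Weighted seminorms and weak convergence}

For $a\in\Fin$ and real numbers $r\ge0$ and $0<t\le1$, consider the finite sums
\[
p_{r,t}(a)=\sum_{0\le q\le r}|a[q]|\,t^q,\qquad p_r(a)=p_{r,1}(a).
\]
These are seminorms on $\Fin$, invariant under conjugation. By definition,
\begin{equation}\label{eq:compare}
\|a\|_r\le p_r(a)\le t^{-r}p_{r,t}(a),\qquad \lim_{t\to0}p_{r,t}(a)=|a[0]|.
\end{equation}
Nonnegative exponents $u,v$ with $u+v\le r$ are both at most $r$. Therefore, for $a,b\in\Fin$,
\begin{equation}\label{eq:submult}
p_{r,t}(ab)\le\sum_{u+v\le r}|a[u]|\,t^u\,|b[v]|\,t^v\le p_{r,t}(a)\,p_{r,t}(b).
\end{equation}

\begin{definition}
Let $\theta$ be a real number with $0<\theta<1$. We write $a_k\thto a$ if $a\in\Fin$, $a_k\in\Fin$ for all large $k$, and
\[
p_r(a_k-a)=O(\theta^k)\quad\text{as }k\to\infty,\quad\text{for every }r\ge0.
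\]
The implied constant may depend on $r$.
\end{definition}

\begin{lemma}\label{lem:rules}
If $a_k\thto a$ and $b_k\thto b$, then
\[
a_k\wkto a,\qquad \overline{a_k}\thto\overline a,\qquad a_k+b_k\thto a+b,\qquad a_kb_k\thto ab.
\]
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:compare}. The next two hold because $p_r$ is a seminorm invariant under conjugation. For the last one, $p_r(b_k)$ is bounded for large $k$, and \eqref{eq:submult} gives
\[
p_r(a_kb_k-ab)\le p_r(a_k-a)\,p_r(b_k)+p_r(a)\,p_r(b_k-b).\qedhere
\]
\end{proof}

We use these rules from now on without comment.

\begin{lemma}\label{lem:powers}
If $a\in\Fin$ and $|a[0]|<\theta$, then $a^k\thto0$.
\end{lemma}

\begin{proof}
Given $r$, use \eqref{eq:compare} to choose $t$ with $p_{r,t}(a)\le\theta$. Then \eqref{eq:compare} and \eqref{eq:submult} give $p_r(a^k)\le t^{-r}p_{r,t}(a)^k\le t^{-r}\theta^k$.
\end{proof}

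\begin{lemma}\label{lem:root}
If $a_k,a\in\R$, $a_k\thto a$ and $a[0]>0$, then $a_k^{-1/2}\thto a^{-1/2}$.
\end{lemma}

\begin{proof}
Let $k$ be large. The real numbers $c_k=a_k[0]/a[0]$ are $1+O(\theta^k)$. So they are positive, and $c_k^{-1}$ and $c_k^{-1/2}$ are also $1+O(\theta^k)$. Define $h_k\in\R$ by
\[
a_k=c_k\,a\,(1+h_k).
\]
Then $h_k\thto0$ and $h_k[0]=0$, so $\lambda(h_k)>0$. Hence $h_k$ can be substituted into any formal power series: only finitely many of its powers affect the coefficients up to a given exponent. In particular,
\[
s_k=\sum_{m\ge0}\binom{-1/2}{m}h_k^m\in\R\cap\Fin
\]
satisfies $(1+h_k)s_k^2=1$ by the formal binomial identity. Since $s_k[0]=1$, we have $s_k\succ0$, and thus $a_k^{-1/2}=c_k^{-1/2}a^{-1/2}s_k$.

It remains to see that $s_k\thto1$. We have $\bigl|\binom{-1/2}{m}\bigr|=\prod_{j=1}^m\frac{2j-1}{2j}\le1$. As soon as $p_r(h_k)\le1/2$, inequality \eqref{eq:submult} therefore gives
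\[
p_r(s_k-1)\le\sum_{m\ge1}p_r(h_k)^m\le2p_r(h_k)=O(\theta^k).\qedhere
\]
\end{proof}

\section{Power iteration algorithm}

We first treat the normalization of a convergent sequence of vectors, and then prove the main theorem.

\begin{definition}
For $\x=(\x^1,\dots,\x^n)^{\mathrm T}\in\C^n$, let $\x^*$ be the conjugate transpose, and put
\[
\|\x\|_2=\sqrt{\x^*\x},\qquad \|\x\|_{\max}=\max_i|\x^i|.
\]
Both norms take values in $\R$.
\end{definition}

\begin{lemma}\label{lem:normalize}
Let $\y_k,\w\in\Fin^n$ satisfy $\y_k\thto\w$ and $\w[0]\ne\mathbf0$. Then
\[
\frac{\y_k}{\|\y_k\|_2}\thto\frac{\w}{\|\w\|_2},\qquad
\frac{\y_k^*\y_{k+1}}{\|\y_k\|_2^2}\thto1.
\]
If $\max_i|\w^i[0]|$ is attained at only one index $i_0$, then also
\[
\frac{\y_k}{\|\y_k\|_{\max}}\thto\frac{\w}{\|\w\|_{\max}}.
\]
\end{lemma}

\begin{proof}
We have $\y_k^*\y_k\thto\w^*\w$ and $(\w^*\w)[0]=\sum_i|\w^i[0]|^2>0$. Lemma \ref{lem:root} gives $\|\y_k\|_2^{-1}\thto\|\w\|_2^{-1}$, and the first two limits follow by multiplication.

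For the third, as in \cite{EMS}, the constant terms determine the largest coordinate. Indeed, for $i\ne i_0$ the constant term of $|\y_k^{i_0}|^2-|\y_k^i|^2$ tends to that of $|\w^{i_0}|^2-|\w^i|^2$, which is positive. So $\|\w\|_{\max}=|\w^{i_0}|$, and $\|\y_k\|_{\max}=|\y_k^{i_0}|$ for large $k$. Now apply Lemma \ref{lem:root} to $\overline{\y_k^{i_0}}\,\y_k^{i_0}$ and multiply by $\y_k$.
\end{proof}

\begin{theorem}[Power iteration]\label{thm:main}
Let $A\in\C^{n\times n}$ and $\x=\w_1+\dots+\w_n$, where $A\w_j=\nu_j\w_j$ with $\nu_j\in\Fin$ and $\w_j\in\Fin^n$. Assume that $\w_1[0]\ne\mathbf0$, that $\nu_1\in\R$, and that
\[
1=\nu_1[0]>|\nu_j[0]|\qquad(j\ge2).
\]
Then $\x_k=A^k\x$ satisfies
\[
\frac{\x_k}{\|\x_k\|_2}\wkto\frac{\w_1}{\|\w_1\|_2},\qquad
\frac{\x_k^*A\x_k}{\|\x_k\|_2^2}\wkto\nu_1.
\]
If $\max_i|\w_1^i[0]|$ is attained at only one index, then also
\[
\frac{\x_k}{\|\x_k\|_{\max}}\wkto\frac{\w_1}{\|\w_1\|_{\max}}.
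\]
Each of these limits holds in the sense of $\thto$ for every $\theta\in(0,1)$ such that $|\nu_j[0]|<\theta$ for all $j\ge2$.
\end{theorem}

\begin{proof}
Fix such a $\theta$. The ratio $\nu_j/\nu_1$ lies in $\Fin$ and has constant term $\nu_j[0]$. By Lemma \ref{lem:powers},
\[
\y_k:=\nu_1^{-k}\x_k=\w_1+\sum_{j=2}^n\Bigl(\frac{\nu_j}{\nu_1}\Bigr)^k\w_j\thto\w_1.
\]
In particular $\x_k\ne\mathbf0$ for large $k$, and hence for all $k$. Since $A\y_k=\nu_1\y_{k+1}$, and both norms are homogeneous, we have
\begin{equation}\label{eq:rescale}
\frac{\x_k^*A\x_k}{\|\x_k\|_2^2}=\nu_1\frac{\y_k^*\y_{k+1}}{\|\y_k\|_2^2},\qquad
\frac{\x_k}{\|\x_k\|}=\Bigl(\frac{\nu_1}{|\nu_1|}\Bigr)^k\frac{\y_k}{\|\y_k\|},
\end{equation}
where $\|\cdot\|$ is either norm. Here $\nu_1\succ0$, so $\nu_1/|\nu_1|=1$. All claims now follow from Lemma \ref{lem:normalize}.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorems 4.3 and 4.4]{EMS}, where $A$ is assumed to be diagonalizable with all eigenvalues in $\R$.

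In \cite[Proposition 4.6]{EMS} the Rayleigh quotient is treated for any $A\in\Fin^{n\times n}$ that is diagonalizable and any regular sequence $\mathbf u_k\in\Fin^n$ converging weakly to an eigenvector $\mathbf v\in\Fin^n$ with $\mathbf v[0]\neq\mathbf0$. This form follows too. Regularity means that only finitely many exponents $q\le r$ occur in the whole sequence, for each $r$. Hence $p_r(\mathbf u_k^i-\mathbf v^i)\to0$. The proofs of Lemmas \ref{lem:rules} and \ref{lem:root} are unchanged if $O(\theta^k)$ is replaced by $o(1)$. So $\mathbf u_k^*A\mathbf u_k/\|\mathbf u_k\|_2^2$ converges weakly to $\mathbf v^*A\mathbf v/\|\mathbf v\|_2^2$, which is the eigenvalue.
\end{remark}

\section{Applications of power iteration}

We turn to \cite[Theorem 5.5]{EMS}, in which dominance is tested on the complex matrix of leading coefficients. To avoid diagonalizing $A$, we apply the argument of Lemma \ref{lem:powers} to a matrix. For dual number matrices, the corresponding convergence statement is \cite[Theorem 2]{CZ}.

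\begin{lemma}\label{lem:matrix}
If $B\in\Fin^{n\times n}$ and all eigenvalues of $B[0]$ have modulus less than $\theta$, then $B^k\thto0$.
\end{lemma}

\begin{proof}
Extend $p_{r,t}$ to matrices by summing over the entries. It remains submultiplicative. By the Jordan form, $(B[0]/\theta)^m\to0$. Choose $m\ge1$ such that the moduli of the entries of $B[0]^m$ have sum less than $\theta^m$. Given $r$, use \eqref{eq:compare} to choose $t$ with $p_{r,t}(B^m)\le\theta^m$. For $k=ml+s$ with $0\le s<m$ we get
\[
p_r(B^k)\le t^{-r}\theta^{ml}p_{r,t}(B^s)=O(\theta^k).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:general}
Let $A=(a_{ij})\in\C^{n\times n}$ be nonzero. Put $q_0=\min_{i,j}\lambda(a_{ij})$ and $A_0=(d^{-q_0}A)[0]$. Assume that the eigenvalues $\mu_1,\dots,\mu_n$ of $A_0$, listed with multiplicity, satisfy $|\mu_1|>|\mu_j|$ for $j\ge2$. Let $\x\in\Fin^n$ satisfy
\begin{equation}\label{eq:start}
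(A_0-\mu_2I)\cdots(A_0-\mu_nI)\,\x[0]\ne\mathbf0,
\end{equation}
and put $\x_k=A^k\x$. Then $A$ has a simple eigenvalue $\nu_1$ of strictly largest modulus, with an eigenvector $\w\in\Fin^n$, $\w[0]\ne\mathbf0$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\x_k^*A\x_k/\|\x_k\|_2^2\wkto\nu_1$.
\item $(|\nu_1|/\nu_1)^k\,\x_k/\|\x_k\|_2\wkto\w/\|\w\|_2$. The same holds for the maximum norm if $\max_i|\w^i[0]|$ is attained at only one index.
\item $\x_k/\x_k^i\wkto\w/\w^i$ for every $i$ with $\w^i[0]\ne0$, the quotient being defined for large $k$.
\end{enumerate}
The errors are $O(\theta^k)$, entry by entry, in each seminorm $\|\cdot\|_r$, for every $\theta\in(0,1)$ such that $|\mu_j|<\theta|\mu_1|$ for all $j\ge2$.
\end{theorem}

Condition \eqref{eq:start} is the usual requirement that $\x[0]$ have a component along the dominant eigenvector of $A_0$. That eigenvector satisfies it, so only a proper subspace of $\mathbb C^n$ is excluded.

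\begin{proof}
We begin with the same two reductions as \cite[Section 5]{EMS}. Dividing $A$ by $d^{q_0}$ divides its eigenvalues and Rayleigh quotients by $d^{q_0}$, and leaves the sequences in (b) and (c) unchanged. Since $\|d^{q_0}a\|_r=\|a\|_{r-q_0}$, we may assume that $q_0=0$. Then $A\in\Fin^{n\times n}$ and $A_0=A[0]$. Note that $\mu_1\neq0$; for $n=1$ this holds because $A_0\ne0$.

By Theorem \ref{thm:field} we can write $\det(XI-A)=\prod_j(X-\nu_j)$. Divide an eigenvector for $\nu_j$ by a coordinate with least $\lambda$. This gives an eigenvector $\mathbf v\in\Fin^n$ with some $\mathbf v^i=1$, so $\nu_j=(A\mathbf v)^i\in\Fin$. Taking constant terms in the factorization, we can number the eigenvalues so that $\nu_j[0]=\mu_j$. In particular, $|\nu_1|\succ|\nu_j|$ for $j\ge2$.

Now put
\[
g(X)=\prod_{j=2}^n\frac{X-\nu_j}{\nu_1-\nu_j},\qquad P=g(A),\qquad B=\frac{A}{\nu_1}-P.
\]
All denominators have nonzero constant term, so $P,B\in\Fin^{n\times n}$. The Cayley--Hamilton theorem gives $AP=PA=\nu_1P$. Hence $P^2=g(\nu_1)P=P$ and $BP=PB=0$, so that
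\[
\nu_1^{-k}A^k=P+B^k\qquad(k\ge1).
\]
The vector $\w=P\x$ satisfies $A\w=\nu_1\w$, and $\w[0]\ne\mathbf0$ by \eqref{eq:start}. Further, $B[0]=f(A_0)$, where
\[
f(X)=\frac X{\mu_1}-\prod_{j=2}^n\frac{X-\mu_j}{\mu_1-\mu_j}.
\]
The eigenvalues of $B[0]$ are therefore $f(\mu_1)=0$ and $f(\mu_j)=\mu_j/\mu_1$ for $j\ge2$. By Lemma \ref{lem:matrix},
\[
\y_k:=\nu_1^{-k}\x_k=\w+B^k\x\thto\w.
\]
The identities \eqref{eq:rescale} hold as before, and Lemma \ref{lem:normalize} gives (a) and (b). For (c), write $\x_k/\x_k^i=\y_k\,\overline{\y_k^i}\,|\y_k^i|^{-2}$ and apply Lemma \ref{lem:root} to $\overline{\y_k^i}\,\y_k^i$.
\end{proof}

For $\mathbb K=\mathbb R$ or $\mathbb C$, the field $\mathbb K\{\{d\}\}$ of \emph{Puiseux series} consists of the elements of $\C$ whose coefficients lie in $\mathbb K$ and whose exponents have a common denominator. We recover \cite[Corollary 5.7]{EMS} in the following form.

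\begin{corollary}
Under the assumptions of Theorem \ref{thm:general}, let $A$ and $\x$ have entries in $\mathbb K\{\{d\}\}$. Then $\nu_1$ lies in this field, $\w$ can be taken with entries in it, and the limits in \textup{(a)--(c)} hold coefficient by coefficient.
\end{corollary}

\begin{proof}
The field $\mathbb C\{\{d\}\}$ is algebraically closed by the Newton--Puiseux theorem \cite[Chapter IV]{Walker}. So it contains all $\nu_j$, and hence the entries of the vector $\w=P\x$ constructed above. If $\mathbb K=\mathbb R$, conjugation permutes the $\nu_j$ and preserves their moduli. It therefore fixes $\nu_1$, $g$ and $\w$. Finally, weak convergence implies convergence of each coefficient.
\end{proof}

\section{Examples}

\begin{example}
The factor $(|\nu_1|/\nu_1)^k$ in Theorem \ref{thm:general}(b) cannot be omitted, even if $\nu_1[0]=1$. Take $n=1$, $A=1+\mathrm id$ and $\x=1$. Then
\[
\frac{\x_k}{|\x_k|}=(1+\mathrm id)^k(1+d^2)^{-k/2},
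\]
and the coefficient of $d$ is $\mathrm ik$, which diverges. This also explains the assumption $\nu_1\in\R$ in Theorem \ref{thm:main}. The normalization in Theorem \ref{thm:general}(c) needs no such factor.
\end{example}

\begin{example}
The eigenvector components of an at most finite start vector need not be at most finite. (The argument of \cite[Remark 4.5]{EMS} requires orthogonal eigenvectors.) Let
\[
A=\begin{pmatrix}1&0&0\\0&0&1\\0&0&d\end{pmatrix},\qquad
\x=\begin{pmatrix}1\\0\\1\end{pmatrix}
=\begin{pmatrix}1\\0\\0\end{pmatrix}+\begin{pmatrix}0\\-d^{-1}\\0\end{pmatrix}+\begin{pmatrix}0\\d^{-1}\\1\end{pmatrix}.
\]
The summands are eigenvectors for $1$, $0$ and $d$, so Theorem \ref{thm:main} does not apply. Theorem \ref{thm:general} does apply, because $A_0^2\,\x[0]=(1,0,0)^{\mathrm T}$. Indeed, $\x_k=(1,d^{k-1},d^k)^{\mathrm T}$ for $k\ge1$.
\end{example}

\begin{example}
In general $\theta$ cannot be taken equal to $\max_{j\ge2}|\mu_j/\mu_1|$. Let $A=\operatorname{diag}(1,\frac12+d)$ and $\x=(1,1)^{\mathrm T}$. The second coordinate of $\x_k/\x_k^1$ is $(\frac12+d)^k$. Its coefficient of $d$ is $k2^{1-k}$, which is not $O(2^{-k})$.
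\end{example}

\begin{thebibliography}{99}

\bibitem{Berz}
M.~Berz, \emph{Calculus and numerics on Levi-Civita fields}, in: Computational Differentiation: Techniques, Applications, and Tools, SIAM, Philadelphia, 1996.

\bibitem{CZ}
Y.~Chen and L.~Zhang, \emph{Linear convergence of the Collatz method for computing the Perron eigenpair of primitive dual number matrix}, arXiv:2309.04807, 2023.

\bibitem{CQ}
C.~Cui and L.~Qi, \emph{A power method for computing the dominant eigenvalue of a dual quaternion Hermitian matrix}, J. Sci. Comput. \textbf{100} (2024).

\bibitem{EMS}
R.~Ebker, A.~Muranova and M.~Schmidt, \emph{Power iteration for matrices with power series entries}, arXiv:2311.06813, 2023.

\bibitem{GVL}
G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations}, 4th ed., Johns Hopkins University Press, Baltimore, 2013.

\bibitem{GR}
H.~Grauert and R.~Remmert, \emph{Analytische Stellenalgebren}, Grundlehren der mathematischen Wissenschaften 176, Springer, Berlin, 1971.

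\bibitem{GBCW}
A.~Griewank, C.~Bischof, G.~Corliss, A.~Carle and K.~Williamson, \emph{Derivative convergence for iterative equation solvers}, Optim. Methods Softw. \textbf{2} (1993), 321--355.

\bibitem{Kit}
T.~Kitamoto, \emph{Approximate eigenvalues, eigenvectors and inverse of a matrix with polynomial entries}, Japan J. Indust. Appl. Math. \textbf{11} (1994), 73--85.

\bibitem{SB}
K.~Shamseddine and M.~Berz, \emph{Analytical properties of power series on Levi-Civita fields}, Ann. Math. Blaise Pascal \textbf{12} (2005), no.~2, 309--329.

\bibitem{Walker}
R.~J. Walker, \emph{Algebraic Curves}, Princeton University Press, Princeton, 1950.

\bibitem{YQC}
H.~Yang, L.~Qi and C.~Cui, \emph{The power method for non-Hermitian dual quaternion matrices}, arXiv:2512.01414, 2025.

\end{thebibliography}

\end{document}
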